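# Pinwheel: An Asymptotically Sharp Bandwidth Limit for $D$-Axis AllReduce on $D$-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid-parallel job arranges its ranks in a $D$-dimensional grid and runs AllReduce along each axis. On a $D$-dimensional torus, the usual placement reserves one dimension per axis, so each collective leaves most links idle. We ask how much any other placement can gain. We assume that axes communicate at different times and that each group of ranks runs its own protocol, with arbitrary coding inside the group.

Let every node host $q$ ranks, and let $\Theta_k$ be the transmission delay of axis $k$. For fixed $D\ge2$ and $q$, and growing group sizes, we prove that every placement satisfies
$$\Theta_1\cdots\Theta_D\ge(1-o(1))\,(q/D)^{D-1}.$$
When $D$ divides $q$, our placement, Pinwheel, attains this bound for a family of jobs in which all axes but one are short relative to the torus side. Reserved dimensions give $q^{D-1}$ on the same jobs. The optimal speedup for these jobs is therefore $D^{1-1/D}$ in geometric mean. The lower bound rests on the multilinear Kakeya theorem.

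For an $L\times\dots\times L$ job with one rank per node and at most $s$ steps per axis, we also prove $\sum_k\Theta_k\ge(1-o(1))\log L/\log s$ as $L,s\to\infty$. A second placement attains this bound for a range of $L$ and $s$, improving on reserved dimensions by a factor of $D$.

## 1 Introduction

AllReduce is a central cost of distributed training, and many accelerator clusters are wired as tori. Bucket [3, 4], Swing [2] and Trivance [1] reduce its completion time by keeping all $2D$ ports of a node busy. Their multidimensional guarantees concern a single collective that spans the whole torus.

Large jobs combine several forms of parallelism, each with its own groups of ranks. Juerss, Addanki and Schmid [1] note that deployments usually devote different torus dimensions to different communication patterns, and McClure et al. [5] treat this as the typical placement. Each AllReduce then runs on a ring and uses only two ports. Placements that spread a group over several dimensions have been tried [6], but to our knowledge the best possible gain was unknown.

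In this paper, we optimize over placements and algorithms together. Table 1 summarizes the results.

| Job on a torus of side $L$ | Reserved dimensions | This paper | Every placement |
|---|---|---|---|
| $2L\times L$, $q=2$ | $(1,2)$ | $(1,1)$ | product $\ge1$ |
| $3L\times L\times L$, $q=3$ | $(1,3,3)$ | $(4/3,1,1)$ | product $\ge1$ |
| $q=D$; sizes of axes $2,\dots,D$ are growing divisors of $L$ and are $o(L)$ | $(1,D,\dots,D)$ | $(1,\dots,1)$ | product $\ge1$ |
| $L\times\dots\times L$, $q=1$, $L=r^h$, $r^{1+o(1)}$ steps | at least $(h,\dots,h)$ | $(h/D,\dots,h/D)$ | sum $\ge h$ |

*Table 1: Transmission delays $(\Theta_1,\dots,\Theta_D)$, up to factors $1+o(1)$. The last row assumes $D\mid h$, $r\to\infty$ and $h=r^{o(1)}$.*

We make three contributions, all in the model of Section 2:

- We introduce Pinwheel. On the jobs of the third row, it makes $D-1$ axes $D$ times faster at asymptotically no cost to the remaining axis (Theorem 3).
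- We prove a matching lower bound. It holds for every placement and every job shape, for fixed $D$ and $q$, as all group sizes grow (Theorem 4).
- For one rank per node and a cubic job, we prove a lower bound on the total delay under a step budget and match it in the range of the last row (Theorem 5).

## 2 Model and Preliminaries

### 2.1 Latency, Bandwidth and Congestion

Fix $D\ge2$. The network is the torus $\mathbb Z_L^D$, with $n=L^D$ nodes and $Dn$ bidirectional links. A link has *type* $i$ if it runs along dimension $i$. A *ring* is a full line of $L$ nodes along one dimension.

We use the congestion-aware cost model of [1]. In each step, nodes send messages along routes of any length. An algorithm with $s$ steps on $m$-bit vectors takes time $s\alpha+\Theta m\beta$, where $\alpha$ is the startup latency and $\beta$ is the time per bit. The *transmission delay* is
$$\Theta=\frac1m\sum_{\text{steps}}(\text{largest number of bits on a directed link in that step}).$$
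The bidirectional Ring algorithm on a dedicated ring has $\Theta=1-1/L$.

### 2.2 Jobs and Placements

The *ranks* of a job are the tuples $X\in[N_1]\times\dots\times[N_D]$, where $N_1\cdots N_D=qn$. A *placement* puts exactly $q$ ranks on every node. Ranks may be cores or shards of an array.

A *$k$-group* consists of the $N_k$ ranks that share the value $X_{-k}$ of all coordinates other than $k$. We write $g_k(X)$ for the $k$-group of $X$. In the AllReduce of axis $k$, every rank holds an $m$-bit vector over a finite abelian group and must learn the sum over its $k$-group. All $k$-groups run concurrently, with joint delay $\Theta_k$. Different axes run at different times.

Each group runs its own deterministic protocol, whose routes and message lengths do not depend on the data. Any node may take part. A message may be any function of its sender's inputs and previously received messages in that protocol. Our lower bounds allow any number of messages per step. Our algorithms send at most one message per port and step, along a single dimension, and assume that vectors can be split into as many chunks as needed.

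Let $x_g(e)$ be the number of bits that group $g$ sends over link $e$ in both directions, divided by $2m$. Then
$$\sum_{k\text{-groups }g}x_g(e)\le\Theta_k\quad\text{for every link }e.\tag{1}$$
If a node set $A$ contains some but not all ranks of $g$, at least $m$ bits must cross its boundary $\partial A$ in each direction. Hence
$$x_g(\partial A)\ge1.\tag{2}$$

### 2.3 Two Basic Bounds

**Lemma 1 (Partition bound).** Suppose that parties exchange point-to-point messages on a fixed schedule, and that $p$ of them hold $m$-bit inputs and must learn the sum. Then at least $(2p-3\sqrt p)m$ bits are sent. In particular, if $g$ meets $p$ parts of a partition of the nodes, the links between parts have total $x_g$-weight at least $p-\frac32\sqrt p$.

Partition bounds are known for uncoded schedules; see [10]. Appendix A proves this version for arbitrary encodings.

We say that a placement *achieves* a delay if it has algorithms that exceed this delay by arbitrarily little.

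**Lemma 2 (Pipelining).** Give each $k$-group a random connected subgraph containing its ranks, with rational probabilities. If every link lies in at most $c$ of these subgraphs in expectation, then $\Theta_k=c$ is achieved.

*Proof.* Choose a rooted spanning tree of each subgraph. Divide the vector among the trees in proportion to their probabilities, and split each share into $z$ chunks. A node at depth $d$ sends its partial sum of chunk $t$ upward in step $t+n-d$, and sends the result downward in step $t+n+d$. There are at most $z+2n$ steps, each with at most $cm/z$ bits per directed link. Let $z\to\infty$. ∎

## 3 Motivation

### 3.1 The Cost of Reserved Dimensions

Consider a $2L\times L$ job on the $L\times L$ torus. The reserved placement puts one 1-group on each horizontal ring and two 2-groups on each vertical ring. Its delays are about $(1,2)$, and half of the links are idle during either collective.

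Now cut the job into two $L\times L$ halves and lay each half over the entire torus, transposing the second. Every ring hosts exactly one 2-group. Every 1-group occupies one horizontal and one vertical ring, and these two rings cross. Both collectives use both dimensions, and the delays become $(1,1)$.

### 3.2 What Counting Can Show

The Loomis–Whitney inequality [7] says that if a set of $v$ ranks meets $v_k$ groups of axis $k$, then $v_1\cdots v_D\ge v^{D-1}$. Applying it to each node, and then using Hölder's inequality and Lemma 1, gives
$$\Theta_1\cdots\Theta_D\ge(1-o(1))\,q^{D-1}/D^D$$
for fixed $q$ and growing groups. This leaves open whether all axes could become $D$ times faster at once. The same count on larger cubes gives nothing better. Section 5 shows that the sharp constant is larger by a factor of $D$.

## 4 Pinwheel

### 4.1 Placement

Pinwheel cuts the job along axis 1 into $D$ *sheets*, each covering the whole torus. In sheet $j\in\{0,\dots,D-1\}$, axis $k$ runs along dimension $k+j$. Dimension indices are taken modulo $D$.

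Let $L_2,\dots,L_D$ divide $L$. Node $y\in\{0,\dots,L-1\}^D$ hosts one rank of each sheet $j$, with coordinates
$$X_k=y_{k+j}\bmod L_k\quad(k\ge2),\qquad X_1=\bigl(j,\;y_{1+j},\;(\lfloor y_{k+j}/L_k\rfloor)_{k\ge2}\bigr).$$
This is a bijection from the pairs $(j,y)$ to a product set. Finally, replace every rank by a box of $a_1\times\dots\times a_D$ ranks on the same node, for positive integers $a_k$. The resulting job has
$$q=Da_1\cdots a_D,\qquad N_k=a_kL_k\ \ (k\ge2),\qquad N_1=\frac{Da_1n}{L_2\cdots L_D}.\tag{3}$$

### 4.2 Transmission Delay

**Theorem 3 (Pinwheel).** For a job of the form (3), let $\lambda=\max_{k\ge2}L_k$. Pinwheel achieves
$$\Theta_1=(1+\eta)\frac{q}{Da_1},\qquad\Theta_k=\frac q{Da_k}\quad(k\ge2),$$
and hence $\prod_k\Theta_k=(1+\eta)(q/D)^{D-1}$, with $\eta=2D^2\lambda/L$. For $D=2$ one can take $\eta=0$. For $D=3$ and $L_2=L_3=L$ one can take $\eta=1/3$.

*Proof.* The boxes replace each $k$-group by $q/(Da_k)$ groups on the same nodes. We may therefore assume that all $a_k=1$. We apply Lemma 2.

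For $k\ge2$, a $k$-group lies in one sheet $j$ and forms a path along dimension $k+j$. Paths in one sheet are disjoint, and different sheets use different link types. Every link has load at most 1.

A 1-group $(X_2,\dots,X_D)$ occupies, in sheet $j$, all rings along dimension $1+j$ that satisfy $y_{k+j}\equiv X_k\pmod{L_k}$ for every $k\ge2$. Each ring of the torus belongs to exactly one 1-group. It remains to connect the rings of each group at extra load $\eta$.

Choose $t\in\mathbb Z_L$ uniformly. The group's rings in sheet $j$ meet the hyperplane $y_{1+j}=t$ in a product set of nodes. Add every ring of this hyperplane that passes through one of those nodes. This connects the group within sheet $j$. Each added ring serves at most $\lambda$ groups, and a link lies in the hyperplane with probability at most $1/L$. Over all sheets, the extra expected load is at most $D\lambda/L$.

Next choose a uniform node $z$. Join it to the group's rings in sheet $j$ by increasing each coordinate $k+j$, for $k=2,\dots,D$, until it is congruent to $X_k$ modulo $L_k$. Over all groups and sheets, these paths form a uniform translate of a fixed multiset of at most $D^2\lambda^D$ links. They add expected load at most $D^2\lambda^D/n\le D^2\lambda/L$.

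For $D=2$, the horizontal and vertical rings of a group already form a connected set.

For $D=3$ and $L_2=L_3=L$, group $(b,c)$ occupies the rings $(*,b,c)$, $(c,*,b)$ and $(b,c,*)$. They share a node if $b=c$. Otherwise, each ring of group $(c,b)$ meets a different pair of them. Choose two of these three connecting rings at random, and on each choose one of the two connecting arcs at random. Every link receives extra expected load at most $1/3$. ∎

### 4.3 Comparison with Reserved Dimensions

The reserved placement of the same job uses only sheet 0, with boxes of size $Da_1\times a_2\times\dots\times a_D$. As $\min_kL_k\to\infty$, all protocols for it satisfy
$$\Theta_1\ge(1-o(1))\frac q{Da_1},\qquad\Theta_k\ge(1-o(1))\frac q{a_k}\quad(k\ge2).$$
For $k\ge2$, apply Lemma 1 and (1) to the $L$ hyperplanes orthogonal to dimension $k$. There are $n$ cut links, and each of the $qn/N_k$ groups meets $L_k$ parts. For $k=1$, use boxes of size $1\times L_2\times\dots\times L_D$. There are $(1+o(1))n$ cut links, and every group meets every part.

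When $\lambda=o(L)$, the proof of Theorem 3 applied to one sheet attains these bounds. The product of the reserved delays is then $(1+o(1))q^{D-1}$.

The gain on axes $k\ge2$ does not depend on pipelining. If $L_k=L$, the $k$-groups are physical rings under both placements. Trivance or Swing then runs unchanged on axis $k$, with the same number of steps and $D$ times less transmission delay.

## 5 Optimality over All Placements

**Theorem 4 (Product bound).** For all $D\ge2$, $q\ge1$ and $\varepsilon>0$ there is an $N_0$ with the following property. If $\min_kN_k\ge N_0$, then every placement and all protocols of Section 2.2 satisfy
$$\Theta_1\Theta_2\cdots\Theta_D\ge(1-\varepsilon)\left(\frac qD\right)^{D-1}.$$

Consider jobs of the form (3) with fixed $a_k$, with $L_k\to\infty$ and with $\lambda=o(L)$. Theorems 3 and 4 determine their optimal product of delays. In particular, no axis of Pinwheel can be improved by a constant factor without slowing another. The optimal geometric-mean speedup over reserved dimensions is $D^{1-1/D}$, which is $\sqrt2$ in two dimensions and about $2.08$ in three.

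We sketch the argument here and give the full proof in Appendix B. By (1), the $k$-groups use at most $DΘ_k/q$ links per rank on average. Such short structures are nearly straight at some scale.

Fix a *slice*, that is, the set of ranks with a given value of $X_1$. It is woven from the groups of the other $D-1$ axes. The multilinear Kakeya theorem forces their directions to lie locally near a hyperplane. The slice therefore behaves like a wall that is crossed by at most $\prod_{k\ge2}(D\Theta_k/q)$ links per rank. Each rank of the slice belongs to a different 1-group, which must pass through that wall. This suggests
$$\Theta_1\prod_{k\ge2}\frac{D\Theta_k}{q}\ge1.$$
An entropy inequality in a thin Gaussian window makes this count rigorous with no loss in the constant.

## 6 A Bounded Number of Steps

We now consider one rank per node and the job $L\times\dots\times L$. Its reserved placement is the identity map.

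**Theorem 5 (Step budget).** Let $q=1$ and $N_1=\dots=N_D=L$, with $D$ fixed.

1. If each axis takes at most $s$ steps, then as $L,s\to\infty$ every placement satisfies
$$\Theta_1+\dots+\Theta_D\ge(1-o(1))\frac{\log L}{\log s}.$$
Under the reserved placement, each individual $\Theta_k$ satisfies this bound.
2. Let $L=r^h$ with $r\ge2$ and $D\mid h$. There is a placement such that, for every integer $t\ge1$, each axis has an algorithm with $\Theta_k\le(1+1/t)h/D$ and at most $2(t+1)h^2r$ steps.

Take $r\to\infty$, $h=r^{o(1)}$ and $t=\lceil\log r\rceil$. Then $\log L/\log s=(1-o(1))h$, and the two parts match. For example, $h=D$ gives every axis asymptotically the delay of the Ring algorithm in $L^{1/D+o(1)}$ steps instead of $2(L-1)$.

Part 1 is proved in Appendix C. The placement for part 2 rotates the dimensions from one digit to the next.

*Proof of part 2.* Write coordinates in base $r$. For $j=0,\dots,h-1$, let digit $j$ of $X_k$ be digit $j$ of $y_{k+j}$. The $r$ ranks that differ only in digit $j$ of $X_k$ form a *level-$j$ path* along dimension $k+j$, with spacing $r^j$. A link of that type lies on at most $r^j$ such paths.

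Process a chunk of $\mu$ bits by Reduce-Scatter on levels $0,\dots,h-1$, followed by AllGather in reverse order. At level $j$, the members of a path hold corresponding pieces of $\mu/r^j$ bits. They split them into $r$ parts and sum part $c$ from both ends toward member $c$, in at most $r$ rounds. AllGather reverses these transfers.

Each part crosses each gap of the path once in each direction. Level $j$ therefore puts at most $\mu$ bits on any directed link. A chunk finishes in at most $2hr$ rounds.

Start $z=2thr$ chunks in consecutive rounds. Chunks in flight are at distinct stages, so each level puts at most $m/z$ bits on a directed link per round. Every dimension serves $h/D$ levels. Implement a round by $h/D$ steps, with each dimension serving one level per step. A node then has one peer per port. There are at most $(z+2hr)h/D$ steps, and the delay is at most $(z+2hr)h/(Dz)$. ∎

## 7 Discussion

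**Memory and overlap.** A Pinwheel node meets up to $D$ times as many 1-groups as a node of the reserved placement, and it must store their vectors. It meets the same number of groups of every other axis. Our comparisons also assume that axes communicate at different times. When they overlap fully, reserved dimensions can already keep all links busy.

**Range of tightness.** Theorem 4 holds for every job shape, but we attain it only for the family (3) when $\eta\to0$. We do not determine the optimum when $D\nmid q$, or for general shapes. For $3L\times L\times L$, the optimal product lies asymptotically between $1$ and $4/3$.

**Other limitations.** The threshold $N_0$ from our proof is far beyond practical sizes, whereas the constructions apply at finite sizes. We do not cover coding across different groups, and we report no measurements.

## 8 Related Work

Bucket, Swing and Trivance give different parts of one vector different orders of dimensions [1–4]. We borrow this rotation and apply it to the placement. The closest work on placement is by Bhatele et al. [6], who show experimentally that spreading groups over more dimensions can increase bandwidth despite longer routes. McClure et al. [5] analyze specific placements of several parallelisms. Theorem 4 bounds all placements at once.

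Ballard et al. [8] derive contention bounds from volume inequalities and network expansion, in the spirit of Section 3.2. Kosaraju and Atallah [9] determine the order of magnitude of the cost of simulating one mesh on another. Yang [10] and Zhou and Sun [11] study the bandwidth of a single AllReduce with given endpoints. Tradeoffs between depth and load on a single ring or line appear in [12, 13], and Leighton [14] proves logarithmic layout overheads for meshes of trees. The new content of Theorem 5 is the leading constant over all placements.

Two steps of Appendix B adapt ideas from geometry. Finding a straight scale by pigeonholing is a form of coarse differentiation [21]. Deducing local planarity from multilinear Kakeya estimates follows Bennett, Carbery and Tao [17] and Guth [18].

## 9 Conclusion

For fixed $D$ and $q$ and large groups, no placement of a $D$-axis job brings the product of its delays asymptotically below $(q/D)^{D-1}$ in our model. Pinwheel shows that this constant is sharp whenever $D$ divides $q$. With one rank per node and in the step range of Section 6, the optimal placement gains a factor of $D$ over reserved dimensions. The exact optimum for one rank per node and unrestricted steps remains open.

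## References

[1] A. Juerss, V. Addanki, S. Schmid. Trivance: Latency-optimal AllReduce by shortcutting multiport networks. arXiv:2602.17254, 2026.

[2] D. De Sensi, T. Bonato, D. Saam, T. Hoefler. Swing: Short-cutting rings for higher bandwidth allreduce. NSDI, 2024.

[3] N. Jain, Y. Sabharwal. Optimal bucket algorithms for large MPI collectives on torus interconnects. ICS, 2010.

[4] P. Sack, W. Gropp. Collective algorithms for multiported torus networks. ACM Trans. Parallel Comput., 2015.

[5] S. McClure et al. On topology's role in ML training performance. arXiv:2608.01707, 2026.

[6] A. Bhatele et al. Mapping applications with collectives over sub-communicators on torus networks. SC, 2012.

[7] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bull. Amer. Math. Soc., 1949.

[8] G. Ballard et al. Network topologies and inevitable contention. COMHPC, 2016.

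[9] S. R. Kosaraju, M. J. Atallah. Optimal simulations between mesh-connected arrays of processors. J. ACM, 1988.

[10] R. Yang. A theory of collective communications. arXiv:2612.45381.

[11] Y. Zhou, H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482, 2026.

[12] B. Juurlink, J. Sibeyn, P. S. Rao. Gossiping on meshes and tori. IEEE Trans. Parallel Distrib. Syst., 1998.

[13] Y. Dinitz, M. Elkin, S. Solomon. Shallow-low-light trees, and tight lower bounds for Euclidean spanners. FOCS, 2008.

[14] F. T. Leighton. New lower bound techniques for VLSI. Math. Systems Theory, 1984.

[15] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput., 1995.

[16] A. Carbery, S. I. Valdimarsson. The endpoint multilinear Kakeya theorem via the Borsuk–Ulam theorem. J. Funct. Anal., 2013.

[17] J. Bennett, A. Carbery, T. Tao. On the multilinear restriction and Kakeya conjectures. Acta Math., 2006.

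[18] L. Guth. The endpoint case of the Bennett–Carbery–Tao multilinear Kakeya conjecture. Acta Math., 2010.

[19] J. Bourgain, L. Guth. Bounds on oscillatory integral operators based on multilinear estimates. Geom. Funct. Anal., 2011.

[20] K. Ball. Volume ratios and a reverse isoperimetric inequality. J. London Math. Soc., 1991.

[21] A. Eskin, D. Fisher, K. Whyte. Coarse differentiation of quasi-isometries I. Ann. of Math., 2012.

## Appendix A. Proof of the Partition Bound

The claim is trivial for $p\le2$, so let $p\ge3$. Give the $p$ input holders independent uniform inputs $V_j$ with sum $S$. For the other parties, let $V_j$ be constant. Let $M=(M_t)$ be the messages in causal order, $r(t)$ the receiver of $M_t$, and $T$ their total length. Entropies in this appendix are in bits.

The messages received by an input holder $j$ carry $m$ bits of information about $S$ given $V_j$. Apply the chain rule to the messages received by each party, and condition further on all earlier messages. This gives
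$$T\ge pm+\sum_tH(M_t\mid M_{<t},V_{r(t)},S).\tag{4}$$

The transcript $M$ determines all inputs. Indeed, the inputs consistent with $M$ form a product set. If one factor had two elements, we could change $S$ without changing the view of another input holder.

Include each party in a set $J$ independently with probability $\theta$. For each value of $J$, put $h_t=H(M_t\mid M_{<t},V_{J^c},S)$. If $J$ contains $p_J$ input holders, then
$$\sum_th_t\ge H(V_J\mid V_{J^c},S)\ge(p_J-1)m.$$
There are three cases for $h_t$:

- If the sender is outside $J$, then $h_t=0$.
- If the sender is in $J$ and the receiver is not, then $h_t$ is at most the corresponding term of (4).
- If both are in $J$, then $h_t$ is at most the length of $M_t$.

Averaging over $J$ yields $(\theta p-1)m\le\theta(T-pm)+\theta^2T$. Thus $(1+\theta)T\ge(2p-1/\theta)m$, and $\theta=p^{-1/2}$ proves the first claim.

For the second claim, treat each part as a party and each traversal of a link between parts as a message. Set all inputs to zero except one in each part that meets $g$. ∎

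## Appendix B. Proof of the Product Bound

### B.1 Tools and Conventions

We use three published results.

**Steiner trees [15].** Suppose that nonnegative edge weights $x$ give weight at least 1 to every cut separating a set of terminals. Then some tree with at most $2\sum_ex(e)$ edges contains the terminals.

**Multilinear Kakeya [16, Theorem 1], after [18, 19].** Let $\mathcal T$ be a finite family of unit-radius tubes around lines in $\mathbb R^D$, with unit directions $d_T$. Then
$$\int_{\mathbb R^D}\Bigl(\sum_{T_1,\dots,T_D\ni y}|\det(d_{T_1},\dots,d_{T_D})|\Bigr)^{1/(D-1)}dy\le C_D\,|\mathcal T|^{D/(D-1)}.$$

**Volume ratio [20].** Every origin-symmetric convex body $P\subset\mathbb R^d$ contains a centered ellipsoid of volume at least $\omega_d2^{-d}\operatorname{vol}P$, where $\omega_d$ is the volume of the unit ball.

We also use the following consequence of the chain rule, for any index set $I$ and any random variable $Z$:
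$$\sum_{k\in I}H(X_k\mid X_{-k},Z)\le H(X_I\mid X_{I^c},Z).\tag{5}$$

Suppose that Theorem 4 fails for some $D$, $q$ and $\varepsilon$. Take a sequence of counterexamples with $N=\min_kN_k\to\infty$. All asymptotics refer to this sequence, and constants may depend on $D$, $q$ and $\varepsilon$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

Applying (1) and (2) to one node gives $\Theta_k\ge1/(2D)$. The product of the delays is bounded, so every $\Theta_k=O(1)$.

Let $K$ be the largest integer with $K^{3DK}\le N$, and put
$$M=\log K,\qquad\delta=K^{-1/18}.$$
Thus $K\to\infty$, and every fixed power of $M$ times a positive power of $\delta$ tends to zero.

All boxes below have sides $O(MK^K)$. Each contains fewer than $N$ ranks and is much smaller than the torus, so we can regard it as a subset of $\mathbb R^D$. By (1) and (2), a box with sides $O(w)$ meets $O(w^{D-1})$ groups of each axis. A slice has one rank in each 1-group. Therefore
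$$\text{a slice has }O(w^{D-1})\text{ ranks in a box with sides }O(w).\tag{6}$$

A *$w$-grid* is a product partition of the torus into boxes, called cells, with sides between $w$ and $4w$.

**Lemma 6 (Local counts).** Fix a $w$-grid with $1\le w\le K^K$, and let $X$ be a uniform rank with cell $C$. Let $n_k$ count the ranks of $g_k(X)$ in $C$. Let $n_0$ count the ranks of the slice of $X$ in $C$. Then
$$\mathbb E|\log(n_k/w)|=O(1)\quad(1\le k\le D),\qquad\mathbb E|\log(n_0/w^{D-1})|=O(1).$$

*Proof.* The sum of $1/n_k$ over all ranks is the number of incidences between $k$-groups and cells, which is $O(n/w)$. Hence $\mathbb E[w/n_k]=O(1)$, and the negative part of $\log(n_k/w)$ has bounded mean.

We have $\mathbb E\log n_k=H(X_k\mid X_{-k},C)$. By (5),
$$\sum_{k\ge1}\mathbb E\log n_k\le H(X\mid C)\le D\log w+O(1).$$
This bounds the positive parts.

With $I=\{2,\dots,D\}$, (5) gives $\mathbb E\log n_0\ge(D-1)\log w-O(1)$. Together with (6), this proves the second claim. ∎

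### B.2 Groups Are Straight at Some Scale

By (2), each group $g$ lies on a tree with at most $2\sum_ex_g(e)$ edges. Order its ranks along an Euler tour of the tree and lift the tour to $\mathbb Z^D$. This gives positions $y_0,y_1,\dots$. By (1), the sum of $|y_{t+1}-y_t|$ over all groups is $O(n)$.

In each group, keep the indices $t<N'$, where $N'$ is the largest multiple of $K^K$ smaller than the group size. This discards an $o(1)$ fraction of the ranks.

For $B\in\{K,K^2,\dots,K^K\}$, divide the kept indices into consecutive *blocks* of size $B$. Divide each block into $K$ equal sub-blocks. A block starting at $t_0$ has velocity $u=(y_{t_0+B}-y_{t_0})/B$. The *ideal position* of its rank $t$ is $y_{t_0}+(t-t_0)u$. A rank is *on track* if it is within $\delta^6B$ of its ideal position. A block is *straight* if:

- $1/M\le|u|\le M$;
- the first rank of each sub-block is on track;
- at least half of its ranks are on track.

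**Lemma 7 (Straight scale).** For some $B$, all but an $o(1)$ fraction of the ranks are on track in a straight block on every axis.

*Proof.* Choose an axis, a group and a kept index uniformly. Let $v_j$ be the mean increment over the aligned interval of length $K^j$ containing the index. Then $v_{j+1}$ is the conditional mean of $v_j$ given the larger interval.

The function $\phi(v)=\sqrt{1+|v|^2}$ is convex, so $\mathbb E\phi(v_j)$ is nonincreasing in $j$. Also $\mathbb E\phi(v_0)=O(1)$. Hence some $j<K$ satisfies
$$\mathbb E\phi(v_j)-\mathbb E\phi(v_{j+1})=O(1/K).$$
Put $B=K^{j+1}$, $v=v_j$ and $u=v_{j+1}$.

The Hessian of $\phi$ at $z$ is at least $(1+|z|^2)^{-3/2}$ times the identity. For $|u|\le M$, it follows that
$$\phi(v)-\phi(u)-\nabla\phi(u)\cdot(v-u)\ge cM^{-3}\min\{|v-u|^2,|v-u|\}$$
for a constant $c>0$. The left side is always nonnegative and has mean $O(1/K)$. By Cauchy–Schwarz,
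$$\mathbb E\bigl[|v-u|\,\mathbf 1_{|u|\le M}\bigr]=O\bigl(\sqrt{M^3/K}\bigr)=o(\delta^6).$$

Moreover, $\Pr(|u|>M)=O(1/M)$. So all but an $o(1)$ fraction of the blocks have $|u|\le M$ and an average of $|v-u|$ at most $\delta^6/2$. In these blocks, the first rank of every sub-block is within $\delta^6B/2$ of its ideal position.

The mean length of the walk through a sub-block is $O(B/K)$. When $|u|\le M$, ideal positions within a sub-block differ by at most $MB/K$. Both quantities are $o(\delta^6B)$. By Markov's inequality, almost all ranks are on track, and almost all blocks have at least half of their ranks on track.

It remains to exclude blocks that satisfy all conditions except $|u|\ge1/M$. The on-track ranks of such a block lie in $O(1)$ cells of a $w$-grid with $w=B/M$. So $\Omega(B)$ of them have $n_k/w=\Omega(M)$. By Lemma 6, these blocks form a fraction $O(1/\log M)=o(1)$. ∎

Fix this $B$. Note that $\delta^6B\ge K^{2/3}\to\infty$.

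Call a rank *regular* if, on every axis, it is on track in a straight block and its index is at least $B/M$ from both ends of the block. Almost all ranks are regular. For a regular rank $X$ at position $Y$, let $d_k(X)=u/|u|$ be the direction of its block on axis $k$. The definitions give
$$\text{every point }Y+t\,d_k(X)\text{ with }|t|\le B/M^2\text{ is within }3\delta^6B\text{ of a rank of }g_k(X).\tag{7}$$

### B.3 Directions in a Slice Are Locally Coplanar

Fix an $R$-grid with $R=\delta B$. From now on, cells are those of this grid.

**Lemma 8 (Local normals).** There are unit vectors $\nu(a,C)$, one for each slice $a$ and cell $C$, with the following property. All but an $o(1)$ fraction of the ranks $X$ are regular and satisfy
$$|d_k(X)\cdot\nu(X_1,C)|\le1/M\qquad(k=2,\dots,D),$$
where $C$ is the cell of $X$.

*Proof.* For a node set $C$, let $\mathcal T(a,C)$ be the set of straight blocks of axes $2,\dots,D$ that lie in slice $a$ and have an on-track rank in $C$. Write $d_T$ for the direction of block $T$. For a cell $C$, let $\mu(a,C)$ be the least eigenvalue of $\sum_{T\in\mathcal T(a,C)}d_Td_T^{\top}$, and let $\nu(a,C)$ be a corresponding unit eigenvector. By the Cauchy–Binet formula,
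$$\mu(a,C)^D\le\sum_{T_1,\dots,T_D\in\mathcal T(a,C)}|\det(d_{T_1},\dots,d_{T_D})|.$$

Merge the cells into coarse boxes $C'$ with sides of order $B$. Around the ideal line of each block in $\mathcal T(a,C')$, take a tube of radius $cR$. For a sufficiently large constant $c$, this tube contains every cell of $C'$ in which the block has an on-track rank. Rescaling by $cR$ and applying multilinear Kakeya gives
$$\sum_{C\subset C'}\mu(a,C)^{D/(D-1)}=O\bigl(|\mathcal T(a,C')|^{D/(D-1)}\bigr).$$

Each block of $\mathcal T(a,C')$ has at least $B/2$ ranks within $O(MB)$ of $C'$, and a rank lies in at most $D-1$ of these blocks. By (6), $|\mathcal T(a,C')|=O(M^{D-1}B^{D-2})$.

There are $O(n/B)$ straight blocks, and each has on-track ranks in $O(M)$ coarse boxes. Thus $\sum_{a,C'}|\mathcal T(a,C')|=O(Mn/B)$. Combining these estimates,
$$\sum_{a,C}\mu(a,C)^{D/(D-1)}=O\bigl(M^2nB^{-1/(D-1)}\bigr).$$

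Call $(a,C)$ *heavy* if slice $a$ has at least $R^{D-1}/M$ ranks in $C$. There are $O(Mn/R^{D-1})$ heavy pairs. By Lemma 6, they contain almost all ranks. Hölder's inequality gives
$$\sum_{\text{heavy }(a,C)}\mu(a,C)=O\bigl(M^2nB^{-1/D}R^{-(D-1)/D}\bigr)=O\bigl(M^2\delta^{1/D}n/R\bigr).$$

A straight block has speed at least $1/M$, so it has $O(MR)$ on-track ranks in one cell. Summing over the regular ranks in heavy pairs, we obtain
$$\sum_X\sum_{k\ge2}\bigl(d_k(X)\cdot\nu(X_1,C)\bigr)^2=O(M^3\delta^{1/D}n)=o(n/M^2).$$
Markov's inequality completes the proof. ∎

### B.4 The Load along a Straight Segment

Identify each link $e$ with its midpoint, and write $i(e)$ for its type. Put $\ell=\delta^3B$ and $\rho=\delta^4B$.

**Lemma 9 (Local load).** Let $\sigma$ be a segment of length $\ell$ and unit direction $d$, each point of which is within $3\delta^6B$ of a rank of $g$. Let $U$ be the open right cylinder of radius $\rho$ with axis $\sigma$. For weights $c_1,\dots,c_D$ in a fixed compact subset of $(0,\infty)$,
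$$\sum_{e\in U}c_{i(e)}x_g(e)\ge(1-O(\delta))\,\ell\sum_ic_i|d_i|.$$

*Proof.* We may assume $x_g(U)=O(\ell)$, since otherwise the claim is immediate. Let $x^{(i)}$ be the $x_g$-weight of the type-$i$ links in $U$. It suffices to prove $x^{(i)}\ge\ell|d_i|-O(\delta\ell)$ for each $i$.

Shorten $\sigma$ by $\rho$ at both ends to obtain $\sigma'$. For $r\in[\rho/4,\rho/2]$, let $U_r$ be the set of nodes within distance $r$ of $\sigma'$. All links incident to $U_r$ lie in $U$. For uniform $r$, each of them lies in $\partial U_r$ with probability at most $4/\rho$. Fix $r$ with $x_g(\partial U_r)=O(\ell/\rho)$.

Cut $U_r$ into slabs of thickness $h=\lceil\delta^5B\rceil$ orthogonal to dimension $i$. For some offset, the links between slabs have weight at most $x^{(i)}/h$. The slabs and the complement of $U_r$ partition the nodes.

Every slab whose middle hyperplane meets $\sigma'$ contains a rank of $g$, because $3\delta^6B<\min\{h/2,\rho/4\}$. So $g$ meets $p$ parts, where $p\ge(\ell-2\rho)|d_i|/h-1$ and $p=O(\ell/h)$. Lemma 1 gives
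$$x^{(i)}/h+O(\ell/\rho)\ge p-\tfrac32\sqrt p.$$
Hence
$$x^{(i)}\ge\ell|d_i|-O\bigl(\rho+h+\ell h/\rho+\sqrt{\ell h}\bigr)=\ell|d_i|-O(\delta\ell).\qquad∎$$

### B.5 The Shape of the Window

For a positive definite matrix $Q$, write $|z|_Q=\sqrt{z^{\top}Qz}$. Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis.

**Lemma 10 (Thin window).** There is a compact set of positive definite matrices that contains, for every unit vector $\nu$, a matrix $Q(\nu)=Q$ with
$$|z|_Q\le\|z\|_1\ \text{ for all }z\perp\nu,\qquad\sum_i|\mathbf e_i|_Q\le(1+\varepsilon)\sqrt{\det Q}.$$

*Proof.* The projection of $[-1,1]^D$ onto $\nu^\perp$ has volume $2^{D-1}\|\nu\|_1$. Its support function on $\nu^\perp$ is $\|z\|_1$. By the volume ratio theorem, it contains a centered ellipsoid of volume at least $\omega_{D-1}\|\nu\|_1$.

Write the support function of this ellipsoid as $|z|_{Q_0}$. On $\nu^\perp$ we have $|z|_{Q_0}\le\|z\|_1$ and $\sqrt{\det Q_0}\ge\|\nu\|_1\ge1$. Thus the eigenvalues of $Q_0$ on $\nu^\perp$ lie in $[D^{2-D},D]$.

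Extend $Q_0$ by $Q_0\nu=0$, and put $Q=Q_0+\tau^2\nu\nu^{\top}$ with $\tau=D^{3/2}/\varepsilon$. Then $\sqrt{\det Q}\ge\tau\|\nu\|_1$, and
$$\sum_i|\mathbf e_i|_Q\le D^{3/2}+\tau\|\nu\|_1\le(1+\varepsilon)\tau\|\nu\|_1.\qquad∎$$

### B.6 Proof of Theorem 4

Put $w=\delta^2B$. Let $\mathcal G$ be the set of ranks that satisfy the conclusion of Lemma 8 and are at distance at least $2Mw$ from the complement of their cell. Since $Mw/R\to0$, we have $|\mathcal G|=(1-o(1))qn$.

Choose $X$ uniformly from $\mathcal G$. Let $C$ be its cell and $Y$ its position in a fixed lift of $C$ to $\mathbb R^D$. Put $Q=Q(\nu(X_1,C))$ and
$$\kappa(z)=\frac{\sqrt{\det Q}}{(2\pi w^2)^{D/2}}\exp\Bigl(-\frac{|z|_Q^2}{2w^2}\Bigr).$$
Both $Q$ and $\kappa$ depend only on $(X_1,C)$. Given $X$, let $\xi$ be a centered Gaussian vector with covariance $Q^{-1}$, and put $W=Y+w\xi$. Then $W$ has conditional density $\kappa(W-Y)$. With $\Lambda=\log w+\frac12\log(2\pi)+\frac12$, we have
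$$\mathbb E\log\frac{\sqrt{\det Q}}{\kappa(W-Y)}=D\Lambda.\tag{8}$$

Set $c_{1,i}=|\mathbf e_i|_Q$, and set $c_{k,i}=1$ for $k\ge2$. For a $k$-group $g$, define its load in the window by
$$F_k(g)=\sum_{e\subset C}c_{k,i(e)}\,x_g(e)\,\kappa(W-e).$$

**Step 1: every group of $X$ loads the window.** We show that for every $k$,
$$\mathbb E\log\frac{F_k(g_k(X))}{\kappa(W-Y)}\ge\Lambda-o(1).\tag{9}$$

Condition on $X$ and write $d=d_k(X)$. We have $\sum_ic_{k,i}|d_i|\ge(1-o(1))|d|_Q$. For $k=1$, this is the triangle inequality. For $k\ge2$, it follows from Lemma 10, since $d$ is within $1/M$ of $\nu^\perp$.

Fix a constant $A$. Cover the segment $\{Y+td:|t|\le Aw\}$ by consecutive pieces of length $\ell=\delta w$. Their cylinders are disjoint and lie inside $C$. By (7), Lemma 9 applies to each of them. Within one cylinder, $\log\kappa(W-\cdot)$ varies by $O_A(\delta)(1+|\xi|)$. Therefore
$$F_k(g_k(X))\ge(1-o(1))\exp\bigl(-O_A(\delta)(1+|\xi|)\bigr)\,|d|_Q\int_{-Aw}^{Aw}\kappa(W-Y-td)\,dt.$$

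The variable $\gamma=\xi^{\top}Qd/|d|_Q$ is standard normal. Substituting $v=t|d|_Q/w$ gives
$$|d|_Q\int_{-Aw}^{Aw}\frac{\kappa(W-Y-td)}{\kappa(W-Y)}\,dt=w\int_{|v|\le A|d|_Q}\exp(v\gamma-v^2/2)\,dv.$$
By symmetry, the last integral is at least its value at $\gamma=0$. As $A\to\infty$, it increases to $\sqrt{2\pi}\exp(\gamma^2/2)$. By monotone convergence, its expected logarithm tends to $\frac12\log(2\pi)+\frac12$.

All estimates are uniform in $X$, because $Q$ ranges over a compact set. Letting first $N\to\infty$ and then $A\to\infty$ proves (9).

**Step 2: axes $k\ge2$.** A $k$-group determines $X_1$, so $F_k(g)$ is a function of $(g,C,W)$. By (1), summing over $g$ and $C$ and integrating over $W$ gives at most $Dn\Theta_k$. Thus $F_k/(Dn\Theta_k)$ is a subprobability density.

Let $p(g,C,W)$ be the true density of $(g_k(X),C,W)$. The density of $(X,W)$ is $\kappa(W-Y)/|\mathcal G|$. Nonnegativity of relative entropy and (9) give
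$$
\begin{aligned}
H(X_k\mid X_{-k},C,W)&=\mathbb E\log\frac{|\mathcal G|\,p(g_k(X),C,W)}{\kappa(W-Y)}\\
&\ge\mathbb E\log\frac{|\mathcal G|\,F_k(g_k(X))}{Dn\Theta_k\,\kappa(W-Y)}
\ \ge\ \Lambda+\log\frac q{D\Theta_k}-o(1).
\end{aligned}\tag{10}
$$

**Step 3: axis 1.** Fix $(X_1,C,W)$. The midpoints of the links of one type lie in a translate of $\mathbb Z^D$. Since $w\to\infty$, the sum of $\kappa(W-\cdot)$ over such a translate is $1+o(1)$, uniformly in $W$ and $Q$. By (1) and Lemma 10,
$$\sum_{1\text{-groups }g}F_1(g)\le(1+o(1))\,\Theta_1\sum_i|\mathbf e_i|_Q\le(1+o(1))(1+\varepsilon)\,\Theta_1\sqrt{\det Q}.$$
Dividing $F_1$ by the right side gives a subprobability distribution on the 1-groups, that is, on the values of $X_{-1}$. Entropy is at most cross-entropy, so (8) and (9) give
$$H(X_{-1}\mid X_1,C,W)\le\log\bigl((1+\varepsilon)\Theta_1\bigr)+(D-1)\Lambda+o(1).\tag{11}$$

**Step 4: comparison.** Apply (5) with $I=\{2,\dots,D\}$ and $Z=(C,W)$, and insert (10) and (11). The terms $(D-1)\Lambda$ cancel, leaving
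$$(1+\varepsilon)\,\Theta_1\cdots\Theta_D\ge(1-o(1))\,(q/D)^{D-1}.$$
For our counterexamples, the left side is less than $(1-\varepsilon^2)(q/D)^{D-1}$. This is a contradiction. ∎

## Appendix C. Lower Bound under a Step Budget

We prove part 1 of Theorem 5. Put $\theta=1/\log s$. For each integer $J$ with $\log L\le J\le L/\log L$, partition the continuous torus into $J^D$ cubes of side $\rho=L/J$, with a uniform random shift. The *core* of a cube consists of its nodes at $\ell_\infty$-distance more than $\theta\rho$ from all other cubes. Let $p_g$ be the number of cores that group $g$ meets.

Every core contains $(1-o(1))\rho^D$ ranks. By the Loomis–Whitney and AM–GM inequalities, it meets at least $(1-o(1))D\rho^{D-1}$ groups, counted over all axes. There are $DL^{D-1}$ groups, so the mean of $p_g$ is at least $(1-o(1))J$. Since $p-\frac32\sqrt p$ is convex,
$$\sum_g\bigl(p_g-\tfrac32\sqrt{p_g}\bigr)\ge(1-o(1))\,DL^{D-1}J.\tag{12}$$

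**A simulation that omits short messages.** Fix $g$, and set all inputs to zero except one in each core that $g$ meets. Make each cube $P$ a party. Let $P_t$ be $P$ enlarged by $(s-t)\theta\rho/s$ on every side. After step $t$, party $P$ maintains the states of all nodes in $P_t$. It can initialize these states because $P_0$ meets no other core.

In step $t$, party $P$ needs only the messages sent from outside $P_{t-1}$ to a node of $P_t$. It obtains each of them from the party whose cube contains the sender. This defines a point-to-point protocol in which all $p_g$ input holders learn the sum. By Lemma 1, it sends at least $2m(p_g-\frac32\sqrt{p_g})$ bits.

**Charging each message.** Consider an original message whose endpoints are at $\ell_1$-distance $\Delta\ge1$. If $\Delta\le\theta\rho/s$, no party needs it. Otherwise, since $P_t$ has side at most $(1+2\theta)\rho$, the expected number of parties that need it is at most
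$$(1+2\theta)^D\min\{1,\Delta/\rho\}.$$
Multiply this by $L/J^2$ and sum over $J$. The result is at most
$$(1+2\theta)^D\Bigl(\sum_{\theta L/(s\Delta)<J\le L/\Delta}\frac\Delta J+\sum_{J>L/\Delta}\frac L{J^2}\Bigr)\le(1+2\theta)^D\Delta\Bigl(3+\log\frac s\theta\Bigr)=(1+o(1))\,\Delta\log s.$$

By (1), the sum of $\Delta\cdot(\text{number of bits})/(2m)$ over all messages of all axes is at most $Dn\sum_k\Theta_k$. The right side of (12), summed with the weights $L/J^2$, is $(1-o(1))Dn\log L$. Hence
$$(1+o(1))\,Dn\log s\sum_k\Theta_k\ge(1-o(1))\,Dn\log L,$$
which is the bound for an arbitrary placement.

**The reserved placement.** For axis $k$, repeat the argument with $J$ slabs orthogonal to dimension $k$ in place of the cubes. Each of the $L^{D-1}$ groups of axis $k$ meets all $J$ cores, so the weighted lower bound is $(1-o(1))n\log L$. Now $\Delta$ is the distance in coordinate $k$ alone. Only the $n$ links of type $k$ contribute to it, so the weighted upper bound is $(1+o(1))n\Theta_k\log s$. This gives $\Theta_k\ge(1-o(1))\log L/\log s$. ∎
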